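# Minimax Confidence Bands for Age Profiles in Partially Linear Fixed Effects Panels with Common Survey Dates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simultaneous confidence bands for the nonparametric component of a partially linear fixed effects model when its argument is age and all individuals are observed at the same $T$ dates. The component lies in a known Hölder ball of order $s>3/2$, and the entry ages have a density bounded above and below on a range longer than the follow-up. For every schedule of dates we give an explicit formula for the minimax order of the width, and a bootstrap band that attains it. The best order is $n^{-s/(2s+2)}$ with three waves, $(\log^2 n/n)^{s/(2s+1)}$ with four, and the usual $(\log n/n)^{s/(2s+1)}$ with five or more. From four waves on, almost every schedule achieves the best order. With five or more waves, i.i.d. Gaussian errors of known variance and a continuous entry density, we also find the exact minimax constant away from the boundary, for almost every schedule. It is determined by the effective resistance of an infinite network of ages.

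*MR Subject Classification:* 62G08; 62G15; 62C20; 11K60

## 1 Introduction

Semiparametric panel models with fixed effects have been estimated by series methods (Baltagi and Li, 2002), profile least squares (Su and Ullah, 2006) and iterated kernel smoothing (Henderson, Carroll and Li, 2008). Simultaneous confidence bands for their nonparametric component were proposed by Li, Peng and Tong (2013), Yang, Yang and Li (2017) and Korolev (2026). The model of Yang, Yang and Li is

$$Y_{it}=X_{it}^\top\beta+g(Z_{it})+\alpha_i+V_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T,\tag{1.1}$$

where $T$ is fixed and the effects $\alpha_i$ may depend arbitrarily on the covariates.

Their motivating wage equation lists age and work experience among the covariates. However, their theory requires every wave to have a positive density on the same interval, which fails when $Z_{it}$ is age. We ask how narrow a band for an age profile can be, and how this depends on the dates of the survey. Taking the length of the follow-up as the unit of time, we have

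$$Z_{it}=A_i+d_t,\qquad 0=d_1<d_2<\dots<d_T=1,\tag{1.2}$$

where $A_i\in[0,L]$ is the entry age. We call $\theta=(d_2,\dots,d_{T-1})$ the *schedule*.

With two waves, or with equally spaced waves, a periodic part of $g$ cannot be separated from the effects. Periodic null spaces of this kind are known in age–period–cohort analysis (Holford, 2006; Gascoigne and Smith, 2021) and in discrete models of panel conditioning (Okubo, 2026). These works treat identification and do not give optimal rates.

The closest results on rates concern periodic boxcar deconvolution. Johnstone and Raimondo (2004) related the minimax $L^2$ risk for one boxcar to Diophantine approximation. Their bounds are sharp for badly approximable widths, and sharp up to logarithms for almost all widths. Our three-wave exponent corresponds to the extra half degree of ill-posedness that they found over Sobolev classes. For several boxcars, the upper bounds of De Canditiis and Pensky (2006) and Pensky and Sapatinas (2011) lose a power of the sample size whenever the number of channels is fixed.

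We obtain matching bounds in the uniform norm for every schedule, with constants that do not depend on the schedule. The function $g$ is not periodic, and the design density is unknown. The bounds show that five waves are needed to reach the usual uniform rate of Stone (1982). In the Gaussian model with five or more waves, we then determine for almost every schedule the constant that the fixed effects still cost.

The results have an electrical interpretation. Join two ages if one individual can be observed at both. For generic dates, each connected component is a thickened copy of $\mathbb Z^{T-2}$, whose resistance to infinity is finite exactly when $T\ge5$. This resistance replaces the reciprocal design density in the minimax constant of Korostelev (1993) and Donoho (1994a). For finite networks, a link between connectivity and the precision of fixed effects estimators was developed by Jochmans and Weidner (2019).

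Section 2 gives the estimator, the rates and the exact constant. Section 3 gives the bootstrap band, and Section 4 treats particular designs. All proofs are in the Appendix.

## 2 Estimation procedure and asymptotic properties

### 2.1 Estimation procedure

Let $T\ge3$, $m=T-2$, $L>1$ and $I=[0,L+1]$. For $s>3/2$ put $\nu=\lceil s\rceil-1$, and let $[g]_s$ be the Hölder seminorm of $g^{(\nu)}$ with exponent $s-\nu$. Write $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x)$.

We first estimate the increments $u_t(a)=g(a+d_t)-g(a)$, $2\le t\le T$. Fix $\gamma\in(1/(2s),1/3)$. Let $\mathbb S_J$ be the space of piecewise polynomials of degree at most $\nu$ on $J=\lceil n^\gamma\rceil$ equal cells of $[0,L]$. Let $(\hat\beta,\hat u)$ minimize

$$\sum_{i=1}^n\sum_{t=2}^T\{Y_{it}-Y_{i1}-(X_{it}-X_{i1})^\top\beta-u_t(A_i)\}^2,\qquad u_t\in\mathbb S_J.\tag{2.1}$$

To recover $g$ from its increments, we split off a periodic part. Since $L>1$, there is a smooth function $\chi$ supported in $[0,L]$ with $\sum_{j\in\mathbb Z}\chi(z+j)=1$. Define

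$$\mathcal P\phi(z)=\sum_{j\in\mathbb Z}\chi(z+j)\phi(z+j),\qquad \mathcal S\phi(z)=\sum_{1\le j\le z}\phi(z-j).$$

For any $u\in L^2[0,L]^{T-1}$, set

$$r=\mathcal Su_T-\mathcal P\mathcal Su_T,\qquad v_{tk}=\int_0^1\{u_t(a)-r(a+d_t)+r(a)\}\,\mathrm e(-ka)\,da .$$

Let $\lambda_k=\sum_{t=2}^{T-1}|\mathrm e(kd_t)-1|^2$. Fix a smooth even function $\psi$ with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and zero outside $(-1,1)$. Let $\Pi_N$ be the $L^2(I)$ projection onto piecewise polynomials of degree at most $\nu$ on $N$ equal cells. Define

$$\mathcal K_Nu=\Pi_N\Big[r+\sum_{0<|k|<N}\frac{\psi(k/N)}{\lambda_k}\sum_{t=2}^{T-1}\{\mathrm e(-kd_t)-1\}v_{tk}\,\mathrm e(k\,\cdot)\Big].\tag{2.2}$$

The estimator of $g$ is

$$\hat g=\mathcal K_N\hat u+\frac1n\sum_{i=1}^n\{Y_{i1}-X_{i1}^\top\hat\beta-\mathcal K_N\hat u(A_i)\}.\tag{2.3}$$

It is linear in the responses. The cutoff $N$ is chosen in (2.5), in such a way that every $\lambda_k$ in (2.2) is positive.

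### 2.2 Asymptotic properties

Write $X_i=(X_{i1},\dots,X_{iT})$ and $V_i=(V_{i1},\dots,V_{iT})$, and let $\mathcal D=\{A_i,X_i:i\le n\}$. We use the following conditions.

**(C1)** The vectors $(A_i,X_i,\alpha_i,V_i)$ are i.i.d., with $E\alpha_i=0$, $E\alpha_i^2\le C_0$, $E(V_{it}\mid A_i,X_i)=0$ and $E(V_{it}^4\mid A_i,X_i)\le C_0$.

**(C2)** $A_i$ has a density $f$ on $[0,L]$, where $L>1$ and $1/C_0\le f\le C_0$.

**(C3)** $|X_{it}|\le C_0$, and all eigenvalues of $\sum_{t\ge2}E\,\mathrm{Var}(X_{it}-X_{i1}\mid A_i)$ are at least $1/C_0$.

**(C4)** $g\in\mathcal H=\{g:\|g\|_\infty\le B,\ [g]_s\le B\}$, where $s>3/2$ and $B$ are known.

Heteroscedasticity and serial dependence are allowed. The *Gaussian submodel* $\mathcal G$ fixes any law of $(A_i,X_i)$ satisfying (C2)–(C3). In it the $V_{it}$ are i.i.d. $N(0,\sigma^2)$ and independent of everything else, with $\sigma>0$ known and $3\sigma^4\le C_0$.

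For a vector $x$, let $\|x\|$ be its distance to the integer lattice in the maximum norm. Given $N$, arrange the numbers $\|k\theta\|$, $1\le k<N$, as $\delta_1\le\dots\le\delta_{N-1}$. With $l_j=2^{2^j-1}$, define

$$\Gamma_\theta(N)=1+\sum_{j\ge0}2^{j/2}\Big(\sum_{l_j\le l<N}\delta_l^{-2}\Big)^{1/2}.\tag{2.4}$$

This is nondecreasing in $N$, equals one at $N=1$, and is infinite if $\delta_1=0$. Put

$$N_n=\max\{N\ge1:N^s\,\Gamma_\theta(N)\le\sqrt n\},\qquad \rho_n=\rho_n(\theta)=N_n^{-s},\tag{2.5}$$

and use $N=N_n$ in (2.3).

**Theorem 1.** *Assume (1.1), (1.2) and (C1)–(C4).*

*(i) We have $|\hat\beta-\beta|=O_p(n^{-1/2})$ and $\|\hat g-g\|_\infty=O_p(\rho_n)$, uniformly over all schedules and all distributions satisfying the conditions.*

*(ii) For each $\eta>0$ there are $c>0$ and $n_0$, not depending on $\theta$, such that for $n\ge n_0$ every estimator $\check g$ satisfies*

$$\sup_{P\in\mathcal G}P(\|\check g-g\|_\infty>c\rho_n)\ge1-\eta .$$

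Call $\theta$ *badly approximable* if $\inf_{k\ge1}k^{1/m}\|k\theta\|>0$. Put

$$\rho_n^*=\begin{cases}n^{-s/(2s+2)},&T=3,\\ (\log^2n/n)^{s/(2s+1)},&T=4,\\ (\log n/n)^{s/(2s+1)},&T\ge5.\end{cases}$$

**Theorem 2.** *There is $c>0$ such that $\rho_n(\theta)\ge c\rho_n^*$ for all schedules and all $n\ge2$. For a fixed schedule, the following hold with constants that may depend on it.*

*(i) $\rho_n(\theta)\to0$ if and only if some $d_t$ is irrational.*

*(ii) If $T=3$, then $\rho_n(\theta)\asymp\rho_n^*$ if and only if $\theta$ is badly approximable.*

*(iii) If $T\ge4$, then $\rho_n(\theta)\asymp\rho_n^*$ for Lebesgue almost every $\theta$, and for every badly approximable $\theta$.*

**Remark 1.** Badly approximable numbers form a null set. A fourth wave therefore improves the exponent and also makes optimal schedules typical.

### 2.3 The narrowest simultaneous confidence band

Apply Theorem 1(ii) to the midpoint of a band. It shows that any band with asymptotic coverage $1-\alpha$ uniformly over $\mathcal G$ has, in some model, maximal half-width above $c\rho_n$ with probability at least $1-\alpha-\eta-o(1)$. For $T\ge5$ we can find the exact constant.

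Let $d=(d_2,\dots,d_T)$ and $O_z=\{z+x\cdot d:x\in\mathbb Z^{T-1}\}\cap I$. For a function $\phi$, put

$$q_\phi(a)=\frac1T\sum_{t<t'}\{\phi(a+d_t)-\phi(a+d_{t'})\}^2,\qquad \mathcal E_z(\phi)=\sum_{a\in O_z\cap[0,L]}f(a)q_\phi(a).$$

This is the energy of a network on $O_z$ in which each entry age $a$ joins the ages $a+d_1,\dots,a+d_T$ pairwise, with conductance $f(a)/T$. The effective resistance $R(z)$ from $z$ to infinity is defined by

$$1/R(z)=\inf\{\mathcal E_z(\phi):\ \phi(z)=1,\ \phi\text{ has finite support in }O_z\}.$$

Let

$$\Lambda=\inf\Big\{\int_{\mathbb R}\varphi^2:\ \varphi(0)=1,\ [\varphi]_s\le1\Big\}$$

be the optimal recovery constant, which depends only on $s$.

**Theorem 3.** *Let $T\ge5$. For Lebesgue almost every schedule the following holds in the Gaussian submodel, provided $f$ is continuous on $[0,L]$. Take $z_1<z_2$ in $I$, and put $I_n=[z_1+1/\log n,\ z_2-1/\log n]$. Then $R^*=\operatorname{ess\,sup}_{[z_1,z_2]}R$ is positive and finite. Define*

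$$w_n=B^{1/(2s+1)}\Big\{\frac{2\sigma^2R^*\log n}{(2s+1)\Lambda\,n}\Big\}^{s/(2s+1)}.$$

*There is an estimator $\check g$ such that, for every $\eta\in(0,1)$,*

$$\inf_{P\in\mathcal G}P\Big(\sup_{I_n}|\check g-g|\le(1+\eta)w_n\Big)\to1 .$$

*Conversely, every estimator $\check g$ satisfies*

$$\inf_{P\in\mathcal G}P\Big(\sup_{I_n}|\check g-g|\le(1-\eta)w_n\Big)\to0 .$$

**Remark 2.** Let $f_Z(z)=\sum_tf(z-d_t)$ be the pooled design density. Taking $\phi$ to be the indicator of $z$ gives $R(z)\ge T/\{(T-1)f_Z(z)\}$. Ordinary regression has $1/f_Z(z)$ in place of $R(z)$, so the fixed effects cost a constant factor for every finite $T\ge5$. We do not determine exact constants for three or four waves.

## 3 The Bootstrap method

The following band needs neither Gaussian errors nor knowledge of $f$.

(1) Compute the residual vectors $\hat U_i\in\mathbb R^{T-1}$ of the regression (2.1).

(2) Draw independent $N(0,1)$ multipliers $\omega_i$, one for each individual. Repeat (2.1) with $\omega_i\hat U_i$ in place of the differenced responses, obtaining $\hat u^*$.

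(3) Put $G^*=\mathcal C\mathcal K_{N_n}\hat u^*$, where $\mathcal C\phi=\phi-n^{-1}\sum_i\phi(A_i)$. Let $\hat c_\alpha$ be the $1-\alpha$ quantile of $\|G^*\|_\infty$ given the data.

(4) Let $\hat g[\phi]$ denote (2.3) computed from the noiseless responses $\phi(Z_{it})$, and put $b_n=\sup_{\phi\in\mathcal H}\|\hat g[\phi]-\phi\|_\infty$.

(5) Report the band

$$\hat g(z)\pm\hat w_n,\qquad \hat w_n=\hat c_\alpha+b_n+\rho_n/\log n,\qquad z\in I.\tag{3.1}$$

The quantity $b_n$ is a known function of the design. Allowing for the worst-case bias in this way follows Donoho (1994b) and Armstrong and Kolesár (2018).

**Theorem 4.** *Assume (1.1), (1.2) and (C1)–(C4), and fix $\alpha\in(0,1)$. There is a constant $C$ such that, uniformly over all schedules and distributions,*

$$P(\|\hat g-g\|_\infty\le\hat w_n)\ge1-\alpha-o(1),\qquad P(\hat w_n\le C\rho_n)\to1 .$$

Thus (3.1) has the minimax order of width for every schedule, including schedules that change with $n$.

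## 4 Examples

**Example 1 (dates on a grid).** If all dates are multiples of $1/M$, then $\|M\theta\|=0$ and $\rho_n\ge M^{-s}$ for every $n$. For equally spaced waves, the width cannot fall below order $(T-1)^{-s}$.

**Example 2 (geometric spacing).** Rational dates suffice if they are chosen for the sample size. Let $\theta=(M^{-m},\dots,M^{-1})$ with an integer $M\ge2$. Five waves in months 0, 1, 4, 16 and 64 have this form.

Any $1\le k<M^m$ equals $M^jk'$ with $j<m$ and $M\nmid k'$. Hence $\|k\theta\|\ge\|k'/M\|\ge1/M$. Lemma 1(ii) below gives $\Gamma_\theta(M^m)\le C\Gamma^*(M^m)$. Choosing $M^{-ms}\asymp\rho_n^*$ therefore yields $\rho_n\asymp\rho_n^*$, for every $T\ge3$.

**Example 3 (a short range of entry ages).** If $T=3$ and $L<1$, no schedule identifies $g$. Choose $k\ge1$ with $\|k\theta\|<(1-L)/4$. Let $\varphi$ be a smooth, nonnegative, one-periodic bump supported very near $(1+L)/2$. Then $\phi=\sum_{j=1}^k\varphi(\cdot-j\theta)$ is nonconstant and one-periodic, and

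$$\phi(a+\theta)-\phi(a)=\varphi(a)-\varphi(a-k\theta)=0,\qquad a\in[0,L].$$

After centring, any multiple of $\phi$ can be moved from $g$ into the effects.

## 5 Appendix: proofs of the main results

Constants $c,C$ do not depend on $n$, $N$ or $\theta$ unless stated otherwise. Let $\Gamma^*(N)$ equal $N$, $\sqrt N\log 2N$ or $\sqrt{N\log 2N}$ according as $m=1$, $m=2$ or $m\ge3$.

For a finite-rank operator $\mathcal K$ from a Hilbert space into bounded functions, put $\ell(\mathcal K)=E\|\sum_j\xi_j\mathcal K\mathbf e_j\|_\infty$. Here $(\mathbf e_j)$ is an orthonormal basis and the $\xi_j$ are i.i.d. $N(0,1)$. We use the standard facts that $\ell$ is a norm and that

$$\|\mathcal K\|\le C\ell(\mathcal K),\qquad \ell(\mathcal B_1\mathcal K\mathcal B_2)\le\|\mathcal B_1\|\,\ell(\mathcal K)\,\|\mathcal B_2\|.\tag{5.1}$$

**Lemma 1.** *Let $N\ge2$.*

*(i) For $1\le l<N$, we have $l^{1/m}\delta_1/3\le\delta_l\le C(l/N)^{1/m}$.*

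*(ii) We have $c\Gamma^*(N)\le\Gamma_\theta(N)\le C\Gamma^*(N)/(N^{1/m}\delta_1)$.*

*(iii) For almost every $\theta$, the numbers $d_2,\dots,d_T$ are rationally independent and, with constants depending on $\theta$,*

$$\delta_1\ge cN^{-1/m}(\log N)^{-3/(2m)},\qquad \delta_l\ge c(l/N)^{1/m}\quad\text{for }l\ge C\log^2N .$$

**Proof.** (i) The $l$ points $k\theta$ nearest to zero on the torus are $\delta_1$-separated and lie in a cube of side $2\delta_l$. Comparing volumes gives $l\delta_1^m\le(3\delta_l)^m$.

Next cut the torus into $M^m$ equal cubes, with $M=\lfloor\{N/(l+1)\}^{1/m}\rfloor$. Some cube contains $l+1$ of the points $k\theta$, $0\le k<N$. Subtracting the smallest index from the others gives $\delta_l\le1/M$.

(ii) Substitute $(l/N)^{1/m}$ for $\delta_l$ in (2.4). In the three cases, the inner sum is at most $CN^2/l_j$, $CN\log 2N$ and $CN$, and it has this order when $l_j\le\sqrt N$. Only indices with $2^j\le C\log 2N$ occur, and the last index with $l_j\le\sqrt N$ has $2^j\asymp\log 2N$. The total thus has order $\Gamma^*(N)$. Now apply (i).

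(iii) By the Borel–Cantelli lemma, almost every $\theta$ satisfies

$$\|k\theta\|\ge ck^{-1/m}(\log 2k)^{-3/(2m)},\qquad \|a\cdot\theta\|\ge c|a|_\infty^{-m}(\log 2|a|_\infty)^{-2}$$

for all $k\ge1$ and all nonzero $a\in\mathbb Z^m$. This gives the independence and the bound on $\delta_1$. It also gives an integer $M_0\ge\max\{1,c(N/\log^2N)^{1/m}\}$ such that $\|a\cdot\theta\|\ge1/N$ whenever $0<|a|_\infty<M_0$.

Let $K_M(x)=\sum_{|j|<M}(1-|j|/M)\mathrm e(jx)$ be the Fejér kernel, and let $W(x)=\{\sin(\pi x/2)/(\pi x/2)\}^2$. By Poisson summation, $\sum_kW(k/N)\mathrm e(kx)$ equals $2N$ at $x=0$ and vanishes when $\|x\|\ge1/N$. Hence, for $M\le M_0$,

$$\sum_{k\in\mathbb Z}W(k/N)\prod_{t=2}^{T-1}K_M(kd_t)=2N .$$

All terms are nonnegative. Those with $|k|<N$ and $\|k\theta\|\le1/(2M)$ are at least $cM^m$. Taking $M=\min\{M_0,\lfloor1/(2\delta_l)\rfloor\}$ gives $l\le C\max(\log^2N,N\delta_l^m)$, which proves the last bound. $\square$

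In particular, for every schedule $N_n\le Cn^{1/(2s+1)}$ and $n^{-1/2}=o(\rho_n/\log n)$.

The lower bound in the next lemma is a rearrangement bound of the type in Marcus and Pisier (1981). The matching upper bound uses the additive structure of the frequencies at which $\|k\theta\|$ is small.

**Lemma 2.** *Let $N\ge2$ and $\delta_1>0$. With i.i.d. standard normal coefficients, put*

$$F_N(z)=\sum_{1\le k<N}\lambda_k^{-1/2}(\xi_k\cos2\pi kz+\xi_k'\sin2\pi kz).$$

*Then $c\Gamma_\theta(N)\le E\|F_N\|_\infty\le C\Gamma_\theta(N)$.*

**Proof.** Since $\lambda_k\asymp\|k\theta\|^2$, (5.1) allows us to replace $\lambda_k^{-1/2}$ by $a_k=1/\|k\theta\|$. Rank the frequencies by $\|k\theta\|$, breaking ties arbitrarily, and put $\sigma_j^2=\sum_{l_j\le l<N}\delta_l^{-2}$.

*Upper bound.* Let $P_j$ be the part of $F_N$ with ranks in $[l_j,l_{j+1})$, and let $q=2^j$. Put $\delta=\delta_{l_{j+1}}$, or $\delta=1$ if $l_{j+1}\ge N$. The set $\{k\in\mathbb Z:|k|<N,\ \|k\theta\|<\delta\}$ has at most $2l_{j+1}=4^q$ elements.

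Every frequency $k$ of $P_j^q$ satisfies $|k|<qN$ and $\|k\theta\|\le q\delta$. The corresponding pairs $(k,k\theta\bmod1)$ are covered by $(2q+1)^{m+1}$ half-open boxes with sides $N,\delta,\dots,\delta$. Two frequencies in the same box differ by an element of the preceding set. So $P_j^q$ has at most $4^q(2q+1)^{m+1}$ frequencies. The Cauchy–Schwarz inequality and Parseval's identity give

$$\|P_j\|_\infty^q\le\{4^q(2q+1)^{m+1}\}^{1/2}\,\|P_j^q\|_{L^2[0,1]} .$$

Thus $\|P_j\|_\infty\le C\|P_j\|_{L^{2q}[0,1]}$. Gaussian moments give $E\|P_j\|_\infty\le C\sqrt q\,\sigma_j$, and we sum over $j$.

*Lower bound.* Fernique's theorem (see Talagrand, 2014, Chapter 3) states that a continuous, centred, stationary Gaussian process on the circle satisfies

$$E\sup F\ge c\int_0^\infty\sqrt{\log\mathcal N(x)}\,dx .$$

Here $c$ is universal, and $\mathcal N(x)$ is the covering number at radius $x$ in the canonical metric.

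Suppose $l_j<N$. Put $b_k=\min(a_k,1/\delta_{l_j})$ and $S=\sum_k b_k^2$, so that $S\ge\max(\sigma_j^2,\ l_j\delta_{l_j}^{-2})$. We have

$$E\{F_N(z)-F_N(0)\}^2\ge2S-2\sum_kb_k^2\cos2\pi kz .$$

On the canonical ball of radius $\sigma_j$ about zero, the last sum is therefore at least $S/2$. By Chebyshev's inequality this ball has measure at most $2\sum_k b_k^4/S^2\le2/l_j$. Hence $\mathcal N(\sigma_j)\ge l_j/2$, and

$$E\|F_N\|_\infty\ge c\sum_{j\ge2}2^{j/2}(\sigma_j-\sigma_{j+1})\ge c'\sum_{j\ge2}2^{j/2}\sigma_j .$$

The remaining terms of (2.4) are at most $C\sigma_0\le C'E|F_N(0)|$. $\square$

**Lemma 3.** *Let $g\in\mathcal H$ have increments $u$. Put $p=\mathcal Pg$, let $p_k$ be its Fourier coefficients, and let $\Psi_Np=\sum_k\psi(k/N)p_k\mathrm e(k\,\cdot)$. Then*

$$\|p-\Psi_Np\|_\infty\le CN^{-s},\qquad \|g-p\|_2^2+\sum_k\lambda_k|p_k|^2\le C\|u\|_2^2.\tag{5.2}$$

*If $\Gamma_\theta(N)<\infty$, then $\|\mathcal K_Nu-(g-p_0)\|_\infty\le CN^{-s}$ and $\ell(\mathcal K_N)\le C\Gamma_\theta(N)$.*

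**Proof.** We have $[p]_s\le C$. The operator $\Psi_N$ is convolution with a rescaled Schwartz kernel whose integral is one and whose higher moments vanish. Taylor's formula gives the first bound in (5.2).

By telescoping, $\mathcal Su_T(z)=g(z)-g(z-\lfloor z\rfloor)$. Since $\mathcal P$ fixes one-periodic functions, it follows that

$$r=g-p,\qquad v_{tk}=\{\mathrm e(kd_t)-1\}p_k .$$

The maps $u\mapsto r$ and $u\mapsto(v_{tk})$ are bounded from $L^2$ to $L^2$ and to $\ell^2$, respectively. This gives the second bound in (5.2).

The same identities give $\mathcal K_Nu=\Pi_N(g-p_0+\Psi_Np-p)$. The projection $\Pi_N$ is uniformly bounded in the supremum norm, and $\|\Pi_Ng-g\|_\infty\le CN^{-s}$. The approximation bound follows.

Expanding in Legendre polynomials on each cell gives $\ell(\Pi_N)\le C\sqrt{N\log 2N}\le C\Gamma_\theta(N)$. This handles the term $r$ in (2.2). The other term is $\sum_k\lambda_k^{-1/2}c_k\mathrm e(k\,\cdot)$, where $|c_k|^2\le\sum_t|v_{tk}|^2$ by the Cauchy–Schwarz inequality. So $u\mapsto(c_k)$ is bounded, and Lemma 2 and (5.1) apply. $\square$

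**Lemma 4.** *There are events $\Omega_n$, determined by $\mathcal D$ and with probability tending to one uniformly, on which the following hold.*

*(i) Put $\|\phi\|_n^2=n^{-1}\sum_i\phi(A_i)^2$ and $\|\phi\|_f^2=\int\phi^2f$. Then $\|\phi\|_n=(1+o(1))\|\phi\|_f$, uniformly over $\mathbb S_J$ and over one-periodic trigonometric polynomials of degree at most $J$. Uniformly over $[\phi]_s\le C$, the same relation holds with an added error $o(n^{-1/2})$.*

*(ii) For any differenced responses $y=(y_i)$, the solution of (2.1) satisfies $|\hat\beta|+\|\hat u\|_2\le Cn^{-1/2}|y|$. Moreover $\hat u=\sum_iH_iy_i$, with $\|H_i\|\le C\sqrt J/n$.*

**Proof.** Use the cellwise orthonormal Legendre basis of $\mathbb S_J$. The design matrix $\Phi_i$ of individual $i$ in (2.1) has squared Frobenius norm at most $CJ$. So $\hat\Sigma=n^{-1}\sum_i\Phi_i^\top\Phi_i$ satisfies $E\|\hat\Sigma-E\hat\Sigma\|_F^2\le CJ^2/n\to0$.

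The square root of the quadratic form of $E\hat\Sigma$ at $(\beta,u)$ is at least $c|\beta|$, by (C3). It is also at least $c\|u\|_2-C|\beta|$, by (C2) and (C3). Hence the eigenvalues of $E\hat\Sigma$ are bounded away from zero. The fitted coefficients are $n^{-1}\hat\Sigma^{-1}\sum_i\Phi_i^\top y_i$, which gives (ii).

The same Frobenius bound gives (i) for $\mathbb S_J$, and the argument applies equally to the trigonometric basis. Finally, a function with $[\phi]_s\le C$ is uniformly within $CJ^{-s}=o(n^{-1/2})$ of $\mathbb S_J$. $\square$

From now on we work on $\Omega_n$. Put $U_i=(V_{it}-V_{i1})_{t\ge2}$, $W_i=\mathcal C\mathcal K_{N_n}H_i$ and $G=\sum_iW_iU_i$. Given $\mathcal D$, let $G^\circ$ be centred Gaussian with the covariance of $G$. In the next lemma, probabilities are conditional on $\mathcal D$ for $G$ and $G^\circ$, and on the data for $G^*$.

**Lemma 5.** *We have $E\|G^\circ\|_\infty\le C\rho_n$. For any $G_1,G_2\in\{G,G^\circ,G^*\}$,*

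$$\sup_x\Big[P(\|G_1\|_\infty\le x)-P\Big(\|G_2\|_\infty\le x+\frac{\rho_n}{2\log n}\Big)\Big]\le o_p(1).$$

**Proof.** We have $\Gamma_\theta(N_n)\le\sqrt n\rho_n$. Lemmas 3 and 4 and (5.1) then give the first claim, and also $\|W_i\|\le C\rho_n\sqrt{J/n}$.

Divide all processes by $\rho_n$, and restrict them to $n$ equally spaced points in each cell of $\Pi_{N_n}$. We smooth the maximum as in Chernozhukov, Chetverikov and Kato (2013). Composing a smooth step with the log-sum-exp function gives functions $\Theta_x$ of the grid values such that

$$1\{|y|_\infty\le x\}\le\Theta_x(y)\le1\{|y|_\infty\le x+1/(4\log n)\}.$$

For $k=1,2,3$, their partial derivatives of order $k$ have absolute sum at most $C\log^{2k-1}n$. We make three comparisons, each uniform in $x$.

First, Lindeberg's replacement argument gives

$$|E\Theta_x(G)-E\Theta_x(G^\circ)|\le Cn(J/n)^{3/2}\log^5n\to0 .$$

Second, let $G^\dagger=\sum_i\omega_iW_iU_i$, normalized in the same way. By symmetrization and Hoeffding's maximal inequality, the largest difference between covariance entries of $G^\dagger$ and $G^\circ$ has expectation at most

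$$C\sqrt{\log n}\,\Big\{\sum_i(J/n)^2E|U_i|^4\Big\}^{1/2}\le CJ\sqrt{\log n/n}.$$

Gaussian interpolation bounds $|E\Theta_x(G^\dagger)-E\Theta_x(G^\circ)|$ by $C\log^3n$ times that difference, which is $o_p(1)$.

Third, the regression (2.1) has $O(J)$ parameters, so $E\sum_i|\hat U_i-U_i|^2\le C(J+nJ^{-2s})\le C'J$. The largest conditional variance of $G^*-G^\dagger$ is therefore $O_p(J^2/n)$. Its expected grid maximum is $O_p(J\sqrt{\log n/n})$, and so $E\Theta_x(G^*)-E\Theta_x(G^\dagger)=o_p(1)$.

This proves the comparison on the grid, with half the stated slack, and shows that all the grid maxima are $O_p(1)$. By Markov's inequality for polynomials, each supremum is at most $1+C/n$ times the corresponding grid maximum. The lemma follows. $\square$

**Proof of Theorem 1.** (i) For noiseless responses from $g\in\mathcal H$, Lemma 4 and polynomial approximation give $|\hat\beta|+\|\hat u-u\|_2\le CJ^{-s}\le Cn^{-1/2}$. Since $\|\mathcal K_{N_n}\|\le C\sqrt n\rho_n$, Lemma 3 gives

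$$b_n\le C\rho_n.\tag{5.3}$$

The responses $X_{it}^\top\beta$ contribute $\beta$ to $\hat\beta$ and nothing to $\hat g$. The effects contribute only their average to $\hat g$. The errors enter $\hat\beta$ through a map of fixed rank and norm $O(n^{-1/2})$. Hence $\hat\beta-\beta=O_p(n^{-1/2})$, and

$$\hat g-g=(\hat g[g]-g)+G+O_p(n^{-1/2}).\tag{5.4}$$

Lemma 5 completes the proof of (i).

(ii) Let $\mathbf Q$ subtract individual means, and write $\mathbf Q\phi$ for its action on the vector $(\phi(Z_{it}))$. Given a function $\phi$, define a Gaussian model by

$$\beta=0,\qquad g=\phi-\frac1T\sum_tE\phi(Z_{1t}),\qquad\alpha_i=-\frac1T\sum_tg(Z_{it}).\tag{5.5}$$

Then $E\alpha_i=0$ and $Y=\mathbf Q\phi+V$.

Take $N=N_n+1$, so that $N^s\Gamma_\theta(N)>\sqrt n$. If $\delta_1>0$, let $F=F_N/E\|F_N\|_\infty$. Otherwise choose $1\le k<N$ with $\lambda_k=0$, and let $F$ be $\xi_k\cos2\pi kz+\xi_k'\sin2\pi kz$, scaled so that $E\|F\|_\infty=1$. Use the prior $\phi=\kappa N^{-s}F$, where $\kappa>0$ is small. Bernstein's inequality gives $[\phi]_s\le C\kappa\|F\|_\infty$. The model (5.5) thus lies in $\mathcal G$ except with prior probability at most $C\kappa$.

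Let $\xi$ be the vector of standard normal coefficients. Lemmas 2 and 4(i) give

$$|\mathbf Q\phi|^2\le n\sum_{t=2}^{T-1}\|\phi(\cdot+d_t)-\phi\|_n^2\le\frac{C\kappa^2n}{N^{2s}\Gamma_\theta(N)^2}|\xi|^2\le C\kappa^2|\xi|^2 .$$

The left side is zero when $\delta_1=0$. For small $\kappa$, the posterior of $\xi$ is therefore Gaussian with covariance at least half the identity.

The function $g$ is linear in $\xi$. Also $\|g\|_\infty\ge\|\phi\|_\infty/2$, because $\phi$ has mean zero over a period. By Anderson's inequality, the posterior probability of $\|\check g-g\|_\infty\le c\rho_n$ is at most $P(\|F\|_\infty\le Cc/\kappa)$.

It remains to bound this small-ball probability. Let $0<x\le1/2$. If $\mathrm{Var}F(0)\ge x$, then $P(|F(0)|\le x)\le\sqrt x$. Otherwise the Gaussian Poincaré inequality gives $\mathrm{Var}\|F\|_\infty\le x$, so $P(\|F\|_\infty\le1/2)\le4x$. In both cases $P(\|F\|_\infty\le x)\le4\sqrt x$. Choosing first $\kappa$ and then $c$ small proves (ii). $\square$

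**Proof of Theorem 2.** Solving $N^s\Gamma^*(N)\asymp\sqrt n$ gives $N^{-s}\asymp\rho_n^*$. Lemma 1(ii) therefore gives the general lower bound, and also the upper bound for badly approximable schedules. Part (i) holds because $\Gamma_\theta(N)$ is finite for all $N$ exactly when some date is irrational.

Let $T=3$, and let $\theta$ be irrational but not badly approximable. Then $\eta_k=k\|k\theta\|\to0$ along a sequence of integers $k$, and $\Gamma_\theta(k+1)\ge k/\eta_k$. For the largest $n$ with $\sqrt n<k^{s+1}/\eta_k$, we obtain $N_n\le k=o(n^{1/(2s+2)})$. Together with (i), this proves (ii).

For (iii), take $\theta$ as in Lemma 1(iii), and split the inner sums in (2.4) at rank $C\log^2N$. The higher ranks contribute $O(\Gamma^*(N))$. If $m=2$, Lemma 1(i) bounds the contribution of the lower ranks by

$$C\delta_1^{-1}\log\log N\le C\sqrt N(\log N)^{3/4}\log\log N=o(\Gamma^*(N)).$$

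If $m\ge3$, they contribute at most $N^{1/m}$ times a power of $\log N$, which is again negligible. $\square$

**Proof of Theorem 3.** Fix $\theta$ as in Lemma 1(iii). Constants may now depend on it.

*Step 1: preliminaries.* Map $x\in\mathbb Z^m$ to the fractional part of $z+x\cdot\theta$. This embeds $\mathbb Z^m$ in $O_z$. Lattice neighbours are joined by a step of length $d_t$, followed if necessary by a step of length $-1$. Each network edge is used by at most $m$ of these paths. The point $z$ is joined to its fractional part by at most $L+1$ edges.

All conductances are bounded below, and $\mathbb Z^m$ has finite resistance to infinity for $m\ge3$ by Pólya's theorem. Hence $R(z)\le C$. Remark 2 gives $R(z)\ge c$. The function $R$ is measurable, since its defining infimum can be restricted to rational-valued functions of $x\in\mathbb Z^{T-1}$ with finite support.

Write $w=w_n$, $h=(w/B)^{1/s}$ and $\mathcal E(\phi)=\int_0^Lq_\phi f$. The definition of $w$ and Lemma 4(i) give

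$$\frac{nw^2h\Lambda}{R^*}\sim2\sigma^2\log\frac1h,\qquad |\mathbf Q\phi|=(1+o(1))\sqrt{n\mathcal E(\phi)}+o(1),\tag{5.6}$$

the latter uniformly over $[\phi]_s\le B$.

*Step 2: a deterministic bound.* Let $\tau^2\sim2\sigma^2\log(1/h)$. We claim that

$$\sup\{|\mathcal Cg(z)|:\ z\in I_n,\ g\in\mathcal H,\ |\mathbf Qg|\le\tau\}\le(1+o(1))w.\tag{5.7}$$

Take such a $g$, and subtract a constant so that $p_0=0$. All bounds below are uniform in $g$ and $z$. By (5.6), $\mathcal E(g)\le(1+o(1))w^2h\Lambda/R^*$. In particular $\|u\|_2^2\le Cw^2h$.

Fix $\eta>0$. Take $N=\lceil K/h\rceil$, with the constant $K$ so large that $\|p-\Psi_Np\|_\infty\le\eta w/2$. For fixed $\kappa\in(0,1)$, Lemma 1(iii) gives

$$\sum_{l\le\kappa N}\delta_l^{-2}\le C\kappa^{1-2/m}N+o(N).$$

By (5.2) and the Cauchy–Schwarz inequality, the part of $\Psi_Np$ with frequencies $\pm k$ of rank at most $\kappa N$ is bounded by $\eta w/2$, once $\kappa$ is small and $n$ is large. The other frequencies satisfy $\lambda_k\ge c\kappa^{2/m}$. By (5.2), their sum together with $g-p$ has squared $L^2$ norm at most $C_\eta w^2h$. Therefore $\phi=(|g|-\eta w)_+$ satisfies

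$$\|\phi\|_2^2\le C_\eta w^2h,\qquad q_\phi\le q_g.\tag{5.8}$$

Since $\eta$ is arbitrary, $\|g\|_2=o(w)$. Lemma 4(i) then gives $\mathcal Cg=g+o(w)$.

Fix integers $M$ and $D$, and let $I_z=[z-Mh,z+Mh]$. This lies in $[z_1,z_2]$ for large $n$. For $y\in I_z$, define a finitely supported function on $O_y$ by

$$\phi_y(y+x\cdot d)=(1-|x|_\infty/D)_+\,\phi(y+x\cdot d).$$

For almost every $y$ we have $\phi(y)^2\le R^*\mathcal E_y(\phi_y)$. At $a=y+x\cdot d$, the term $q_{\phi_y}(a)$ vanishes unless $|x|_\infty\le D$, and

$$q_{\phi_y}(a)^{1/2}\le q_\phi(a)^{1/2}+D^{-1}\Big\{\sum_t\phi(a+d_t)^2\Big\}^{1/2}.$$

By rational independence, the intervals $I_z+x\cdot d$ with $|x|_\infty\le D$ are disjoint for large $n$. Integrating over $y$ and using Minkowski's inequality gives

$$\|\phi\|_{L^2(I_z)}\le\sqrt{R^*}\,\{\mathcal E(g)^{1/2}+D^{-1}\sqrt T\,\|\phi\|_2\}.$$

The rescaled function $\varphi(x)=g(z+hx)/w$ has $[\varphi]_s\le1$. By (5.8),

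$$\|\varphi\|_{L^2[-M,M]}\le\sqrt\Lambda+o(1)+C_\eta'/D+\eta\sqrt{2M}.$$

Letting $n\to\infty$, then $D\to\infty$, then $\eta\to0$, we get $\int_{-M}^M\varphi^2\le\Lambda+o(1)$.

Define $\Lambda_M$ like $\Lambda$, but on $[-M,M]$. The Arzelà–Ascoli theorem and Fatou's lemma give $\Lambda_M\uparrow\Lambda$. If $|\varphi(0)|\ge1$, then $\varphi/\varphi(0)$ is admissible for $\Lambda_M$, so $\varphi(0)^2\le(\Lambda+o(1))/\Lambda_M$. Letting $M\to\infty$ proves (5.7).

*Step 3: the upper bound.* Cut $I_n$ into $\lceil h^{-1}\log n\rceil$ equal cells, and put $\lceil\log n\rceil$ equally spaced points in each. Call this grid $\mathcal Z$, and take $\tau^2=2\sigma^2\log|\mathcal Z|$.

We use the duality between linear estimators and moduli of continuity, as in Donoho (1994b). Since $\mathcal H$ is compact, convex and symmetric, the minimax theorem gives

$$\min_{c\in\mathbb R^{nT}}\Big[\sup_{g\in\mathcal H}|\mathcal Cg(z)-c^\top\mathbf Qg|+\tau|c|\Big]=\sup\{\mathcal Cg(z):g\in\mathcal H,\ |\mathbf Qg|\le\tau\}.$$

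For $z\in\mathcal Z$, let $c_z$ be a minimizer, and put

$$\check g(z)=c_z^\top\mathbf Q(Y-X\hat\beta)+\frac1n\sum_i(Y_{i1}-X_{i1}^\top\hat\beta).$$

By the Gaussian tail bound, with probability tending to one $|c_z^\top\mathbf QV|\le\tau|c_z|$ for all $z\in\mathcal Z$. Also $|\mathbf QX(\hat\beta-\beta)|=O_p(1)$, while $|c_z|\le2w/\tau$ by (5.7). Hence (5.7) gives $\max_{\mathcal Z}|\check g-g|\le(1+o_p(1))w$.

On each cell, the supremum of a polynomial of degree $\nu$ is at most $1+C/\log n$ times its grid maximum. By the Hahn–Banach theorem, evaluation of such polynomials at any point of the cell is a linear combination of their grid values, with weights of absolute sum at most $1+C/\log n$. Extend $\check g$ to $I_n$ using these weights. The Taylor remainder of $g$ adds $O((h/\log n)^s)=o(w)$. This proves the upper bound.

*Step 4: the lower bound.* Fix $\eta\in(0,1)$. Multiply a near-minimizer for $\Lambda$ by $1-\eta/2$ and by a wide smooth cutoff. This gives a compactly supported $\varphi$ with $[\varphi]_s\le1$, $\varphi(0)>1-\eta$ and $\int\varphi^2<\Lambda$.

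Choose $z_0\in(z_1,z_2)$ with $R(z_0)$ sufficiently close to $R^*$ and with $0,L\notin O_{z_0}$. Truncation decreases energy, so there is a finitely supported $\zeta:O_{z_0}\to[0,1]$ with $\zeta(z_0)=1$ and

$$\mathcal E_{z_0}(\zeta)\int\varphi^2=\kappa\Lambda/R^*\qquad\text{for some }\kappa\in(0,1).$$

Let $y$ range over the multiples of $h\log n$ in $[0,1/\log n]$. There are $h^{-1+o(1)}$ of them. Put

$$g_y(z)=w\sum_{x\in O_{z_0}}\zeta(x)\,\varphi\Big(\frac{z-x-y}h\Big).$$

Use (5.5) with $\phi=\sum_y\varepsilon_yg_y$, where the $\varepsilon_y$ are independent uniform signs. The bumps have width $O(h)$ and are at least $(h\log n)/2$ apart, so $[\phi]_s\le B$ for large $n$. Their total length tends to zero, so the centring constant in (5.5) is $o(w)$. All these models therefore lie in $\mathcal G$ for large $n$.

Only finitely many entry ages $x-d_t$ arise from the support of $\zeta$, and none equals $0$ or $L$. Hence, for large $n$, the vectors $\mathbf Qg_y$ are supported on disjoint sets of individuals. Continuity of $f$ gives, uniformly in $y$,

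$$\mathcal E(g_y)\sim w^2h\,\mathcal E_{z_0}(\zeta)\int\varphi^2 .$$

By (5.6), $|\mathbf Qg_y|^2/\sigma^2\sim2\kappa\log(1/h)$.

Given $\mathcal D$, recovering the signs thus consists of independent Gaussian testing problems, each with Bayes error $h^{\kappa+o(1)}$. The probability of recovering all of them is at most $\exp(-h^{\kappa-1+o(1)})\to0$. But $g(z_0+y)=\varepsilon_yw\varphi(0)+o(w)$, so an estimator with error at most $(1-\eta)w$ on $I_n$ recovers every sign. This proves the lower bound. $\square$

**Proof of Theorem 4.** Lemma 5 and Markov's inequality for $\|G^\circ\|_\infty$ give $\hat c_\alpha\le C\rho_n$ with probability tending to one. Together with (5.3), this bounds the width.

Fix $\eta\in(0,1-\alpha)$, and let $x_0$ be the $1-\alpha-\eta$ quantile of $\|G\|_\infty$ given $\mathcal D$. By Lemma 5, $\hat c_\alpha+\rho_n/(2\log n)\ge x_0$ with probability tending to one. In (5.4), the bias is at most $b_n$ and the remainder is $o_p(\rho_n/\log n)$. The coverage probability is therefore at least $1-\alpha-\eta-o(1)$. Letting $\eta\to0$ completes the proof. $\square$
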